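\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\lse}{\mathrm{lse}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\closing}{\unskip\hfill$\bullet$}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\title{Cautious optimization via the Cauchy--Schwarz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the closed-form expression, due to Eising and Cort\'es, for the best upper bound that noisy measurements guarantee on a linear functional of an unknown vector-valued function. We prove it in full generality by completing a square and applying the Cauchy--Schwarz inequality twice. The argument uses no S-lemma, matrix square root, or parameterization of the models compatible with the data. One explicit family of such models attains the bound when it is finite and certifies that it is infinite otherwise. We apply the result to uncertainty quantification and contraction analysis.
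\end{abstract}

\section{Introduction}

A cost function that is known only through noisy samples cannot be evaluated exactly. When a decision must come with a guarantee, the relevant quantity is instead the largest cost that the samples fail to rule out. Eising and Cort\'es~\cite{EC} build a framework for \emph{cautious optimization} on this quantity. Their central result, \cite[Thm.~3.6]{EC}, computes it in closed form for any linear functional of the unknown function. Their expressions for scalar uncertainties and gradients, and their contraction test, all derive from that theorem. Our aim is to give it a short and elementary proof.

\emph{Literature review:} Reasoning over all models that explain the data is the viewpoint of set-membership estimation~\cite{MV} and of data informativity~\cite{informativity}. The formula of interest is announced in~\cite[Thm.~III.1]{EC-cdc} for scalar functions and data of full row rank. The proof of the general case in~\cite{EC} draws on two results about quadratic matrix inequalities (QMIs): a description of linear images of their solution sets~\cite[Thm.~3.4]{QMI} and a matrix S-lemma~\cite[Thm.~4.7]{QMI}. It then takes a Schur complement and optimizes a multiplier, with three further cases argued separately.

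The shortest other route we know of first parameterizes all solutions of the QMI by contractions, see~\cite[Thm.~3.3]{QMI} and, for data of full row rank, \cite[Prop.~1]{BDT}. The work~\cite{SWC} follows this route to compute Chebyshev centers and radii, and its Proposition~3.7 contains the full-rank case of the formula. In the related setting of kernel regression, \cite{LSKZ} finds worst-case functions by using a matrix square root to map an ellipsoid to a ball.

The ingredients that we use are known. The completion of the square is~\cite[Eq.~(3.3)]{QMI}. Bounding linear functionals of regression parameters with the Cauchy--Schwarz inequality underlies the simultaneous confidence intervals of Scheff\'e~\cite{Scheffe} and Roy and Bose~\cite{RB}. Maximizing a bilinear expression over a matrix ball with a matrix of rank one is a standard step in proving Petersen's lemma~\cite{Petersen}, which \cite{BDT} extends to semidefinite bounds. Finally, the direction along which the cost becomes unbounded is taken from~\cite{EC}.

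\emph{Statement of contributions:} We give a self-contained proof of~\cite[Thm.~3.6]{EC}, with no rank or Slater condition. The theorem itself is not new. The simplification comes from two choices:
\begin{enumerate}
\item We read the QMI as a comparison between two seminorms and work with these directly. No change of coordinates is then needed, and singular matrices cause no extra work;
\item We merge the rank-one maximizer and the unbounded direction into one family of parameters. A single computation on this family replaces the four cases of the original proof.
\end{enumerate}
The proof also yields a worst-case parameter explicitly, even if the set of compatible parameters is unbounded.

\emph{Notation:} We write $\mathbb{S}^p$ for the real symmetric $p\times p$ matrices, ordered by semidefiniteness, and $\norm{\cdot}_2$ for the Euclidean norm. For $P\geq 0$, let $|x|_P:=\sqrt{x^\top Px}$. The Cauchy--Schwarz inequality
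\begin{equation}\label{eq:CS}
|x^\top Py|\leq |x|_P\,|y|_P
\end{equation}
holds for singular $P$ too, because the nonnegative polynomial $\tau\mapsto|x+\tau y|_P^2$ has nonpositive discriminant. The Moore--Penrose pseudoinverse $M^\dagger$ of a symmetric $M$ is symmetric, satisfies $M^\dagger MM^\dagger=M^\dagger$, and is such that $MM^\dagger$ is the orthogonal projector onto $\im M$. For a scalar $s$, we have $s^\dagger=1/s$ if $s\neq0$, and $0^\dagger=0$. Given $M\in\mathbb{S}^{p+q}$ with diagonal blocks $M_{11}\in\mathbb{S}^p$ and $M_{22}\in\mathbb{S}^q$, we set $M|M_{22}:=M_{11}-M_{12}M_{22}^\dagger M_{21}$ and
\[
\calZ(M):=\left\{Z\in\R^{q\times p}\;\middle|\;
\begin{bmatrix}I_p\\Z\end{bmatrix}^\top M\begin{bmatrix}I_p\\Z\end{bmatrix}\geq0\right\}.
\]

\section{Problem formulation}

We adopt the setting of~\cite{EC}. Let $b:\R^n\to\R^k$ be a known vector of basis functions, so that each parameter $\theta\in\R^{k\times m}$ defines a function $\phi^\theta(z):=\theta^\top b(z)$. The true function $\hat\phi=\phi^{\hat\theta}$ has an unknown parameter $\hat\theta$, and we observe $y_i=\hat\phi(z_i)+w_i$ for $i=1,\dots,T$. If $Y$, $W$, and $\Phi$ denote the matrices with columns $y_i$, $w_i$, and $b(z_i)$, respectively, then $Y=\hat\theta^\top\Phi+W$. All that we know about $W$ is the following.

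\begin{assumption}[Noise model]\label{as:noise}
We have $W^\top\in\calZ(\Pi)$ for a known $\Pi\in\mathbb{S}^{m+T}$ with $\Pi_{22}<0$ and $\Pi|\Pi_{22}\geq0$.
\end{assumption}

A parameter $\theta$ is \emph{compatible} with the data $(Y,\Phi)$ if $(Y-\theta^\top\Phi)^\top\in\calZ(\Pi)$. Substitution shows that the set of compatible parameters is
\begin{equation}\label{eq:N}
\Theta=\calZ(N),\qquad
N:=\begin{bmatrix}I_m&Y\\0&-\Phi\end{bmatrix}\Pi\begin{bmatrix}I_m&Y\\0&-\Phi\end{bmatrix}^\top .
\end{equation}
Assumption~\ref{as:noise} is in force throughout, and hence $\hat\theta\in\Theta$. Since any element of $\Theta$ could be the true parameter, we arrive at the following problem.

\begin{problem}[Worst-case linear bound]\label{prob}
Given $z\in\R^n$ and $c\in\R^m$, express in terms of the data the least guaranteed upper bound on $c^\top\hat\phi(z)$, namely
\[
g_c(z;\Theta):=\sup_{\theta\in\Theta}c^\top\phi^\theta(z).
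\]
\end{problem}

Section~\ref{sec:main} solves Problem~\ref{prob}, and Section~\ref{sec:applications} draws two consequences.

\section{Cautious optimization}\label{sec:main}

We first describe $\Theta$ relative to its center, and then maximize over it.

\subsection{Centering the compatible parameters}

Define
\[
R:=-N_{22},\qquad Q:=N|N_{22},\qquad \theta^{\lse}:=R^\dagger N_{21}.
\]
The corresponding function $\phi^{\lse}(z):=(\theta^{\lse})^\top b(z)=-N_{12}N_{22}^\dagger b(z)$ is the least-squares estimate of $\hat\phi(z)$. The next result is the standard completion of the square.

\begin{lemma}[Compatibility in terms of seminorms]\label{lem:center}
Let $\Theta$ and $N$ be as in~\eqref{eq:N}. Then $R\geq0$, $\im R=\im\Phi$, $Q\geq0$, and, for any $\Delta\in\R^{k\times m}$,
\begin{equation}\label{eq:center}
\theta^{\lse}+\Delta\in\Theta
\quad\iff\quad
|\Delta x|_R\leq|x|_Q\ \text{ for all }x\in\R^m.
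\end{equation}
\end{lemma}

\begin{proof}
From~\eqref{eq:N}, we read off $R=\Phi(-\Pi_{22})\Phi^\top$ and $N_{21}=-\Phi(\Pi_{21}+\Pi_{22}Y^\top)$. Since $\Pi_{22}<0$, we get $R\geq0$ and $\ker R=\ker\Phi^\top$. Thus $\im R=\im\Phi\supseteq\im N_{21}$, so that $R\theta^{\lse}=N_{21}$. For $\theta=\theta^{\lse}+\Delta$, the matrix in the QMI defining $\Theta$ therefore equals
\[
N_{11}+N_{12}\theta+\theta^\top N_{21}-\theta^\top R\theta=Q-\Delta^\top R\Delta .
\]
This gives $Q\geq0$, because $\Theta$ contains $\hat\theta$, and then~\eqref{eq:center}.
\end{proof}

\subsection{Pointwise verification of suboptimality}

We can now prove the result of Eising and Cort\'es.

\begin{theorem}[Closed form of the worst-case linear bound {\cite[Thm.~3.6]{EC}}]\label{thm:main}
Let $\Theta$ and $N$ be as in~\eqref{eq:N}, and take $z\in\R^n$ and $c\in\R^m$. Whenever $b(z)\in\im\Phi$ or $c=0$,
\begin{equation}\label{eq:main}
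g_c(z;\Theta)=-c^\top N_{12}N_{22}^\dagger b(z)
+\sqrt{c^\top(N|N_{22})c\;\, b(z)^\top(-N_{22}^\dagger)b(z)},
\end{equation}
and the supremum is attained. Otherwise, $g_c(z;\Theta)=\infty$.
\end{theorem}

\begin{proof}
Abbreviate $b=b(z)$ and write $b=Rv+u$, where $v:=R^\dagger b$. Then $u$ is the component of $b$ orthogonal to $\im R=\im\Phi$, and
\[
Ru=0,\qquad b^\top u=\norm{u}_2^2,\qquad b^\top v=b^\top R^\dagger b=|v|_R^2 .
\]
The right-hand side of~\eqref{eq:main} is thus $c^\top\phi^{\lse}(z)+s$, where $s:=|v|_R\,|c|_Q$. For $\theta=\theta^{\lse}+\Delta$ we have $c^\top\phi^\theta(z)=c^\top\phi^{\lse}(z)+b^\top\Delta c$, so we must maximize $b^\top\Delta c$ subject to~\eqref{eq:center}.

By~\eqref{eq:CS}, every $\Delta$ that satisfies~\eqref{eq:center} obeys
\begin{equation}\label{eq:upper}
b^\top\Delta c-u^\top\Delta c=v^\top R\Delta c\leq|v|_R\,|\Delta c|_R\leq s.
\end{equation}
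Conversely, for $t\in\R$, let
\begin{equation}\label{eq:family}
\Delta_t:=s^\dagger\,vc^\top Q+t\,uc^\top .
\end{equation}
Each $\Delta_t$ satisfies~\eqref{eq:center}, since $Ru=0$ and~\eqref{eq:CS} give
\[
|\Delta_tx|_R=s^\dagger\,|v|_R\,|c^\top Qx|\leq s^\dagger s\,|x|_Q\leq|x|_Q .
\]
Moreover, as $s^\dagger s^2=s$,
\begin{equation}\label{eq:lower}
b^\top\Delta_tc=s+t\,\norm{u}_2^2\,\norm{c}_2^2 .
\end{equation}
If $u=0$ (that is, $b\in\im\Phi$) or $c=0$, then \eqref{eq:upper} and~\eqref{eq:lower} show that the maximum is $s$. Otherwise, \eqref{eq:lower} tends to infinity with $t$.
\end{proof}

\begin{remark}[Comparison with the parameterization]
By~\cite[Thm.~3.3]{QMI}, the set $\Theta$ consists of the matrices
\[
\theta^{\lse}+(R^\dagger)^{1/2}SQ^{1/2}+(I_k-R^\dagger R)V,\qquad S,V\in\R^{k\times m},\quad S^\top S\leq I_m .
\]
Theorem~\ref{thm:main} can also be deduced from this. However, the parameterization itself starts from the completed square of Lemma~\ref{lem:center}. It then takes square roots, factors $R^{1/2}\Delta=SQ^{1/2}$ with $S$ a contraction, and solves this singular equation for $\Delta$. The factorization requires a lemma of Douglas type~\cite{Douglas}, \cite[Lem.~A.1]{QMI}, or an eigendecomposition~\cite[Prop.~1]{BDT}. Afterwards, one still has to apply Cauchy--Schwarz, choose an $S$ of rank one, and examine the term in $V$. The proof above omits all the intermediate steps: the upper bound only uses~\eqref{eq:center} at $x=c$, and the lower bound only uses the matrices~\eqref{eq:family}.\closing
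\end{remark}

The next example shows the family~\eqref{eq:family} in a case where $R$ and $Q$ are both singular.

\begin{example}[Linear regression with a repeated sample]
Let $n=1$, $m=2$, and $b(z)=(1,z)^\top$. We measure twice at $z=0$, obtain $y_1=(1,0)^\top$ and $y_2=(-1,0)^\top$, and assume $WW^\top\leq2I_2$, that is, $\Pi=\diag(2I_2,-I_2)$. Then $\theta^{\lse}=0$, $R=\diag(2,0)$, and $Q=\diag(0,2)$. Hence $v=(\tfrac12,0)^\top$, $u=(0,z)^\top$, $s=|c_2|$, and
\[
\Delta_t=\begin{bmatrix}0&\sign c_2\\tzc_1&tzc_2\end{bmatrix},\qquad
c^\top\phi^{\Delta_t}(z)=|c_2|+tz^2\norm{c}_2^2 ,
\]
where $\sign 0=0$. Accordingly, $g_c(0;\Theta)=|c_2|$, whereas $g_c(z;\Theta)=\infty$ if $z\neq0$ and $c\neq0$. Indeed, the data carry no information about the slope.\closing
\end{example}

\section{Applications to uncertainty and system analysis}\label{sec:applications}

\subsection{Uncertainty on function values}

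The worst-case error of the least-squares estimate is computed in~\cite[Lem.~3.8]{EC} through a further use of the matrix S-lemma. It also follows directly from Theorem~\ref{thm:main}.

\begin{corollary}[Worst-case error of the least-squares estimate]
Let $\Theta$ be as in~\eqref{eq:N}. If $b(z)\in\im\Phi$, then
\[
\sup_{\theta\in\Theta}\norm{\phi^\theta(z)-\phi^{\lse}(z)}_2=\sqrt{\lambda_{\max}(Q)\;b(z)^\top R^\dagger b(z)} .
\]
Otherwise, the supremum is infinite.
\end{corollary}

\begin{proof}
Exchanging two suprema shows that the left-hand side is the supremum of $g_c(z;\Theta)-c^\top\phi^{\lse}(z)$ over $\norm{c}_2=1$. Apply Theorem~\ref{thm:main}, and note that the maximum of $c^\top Qc$ over such $c$ is $\lambda_{\max}(Q)$.
\end{proof}

\subsection{Data-based contraction analysis}

For $m=n$, contraction of $\dot z=\hat\phi(z)$ is certified by a one-sided Lipschitz inequality. We recover the test~\cite[Thm.~4.1]{EC} for this inequality, without assuming that $\Phi$ has full row rank.

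\begin{corollary}[One-sided Lipschitz test for data of any rank]
Let $m=n$ and let $\Theta$ be as in~\eqref{eq:N}. Given $P>0$, $\gamma\in\R$, and $z\neq z^\star$, set $c:=P(z-z^\star)$ and $d:=b(z)-b(z^\star)$. Then
\[
(z-z^\star)^\top P\big(\phi^\theta(z)-\phi^\theta(z^\star)\big)\leq\gamma\,|z-z^\star|_P^2
\quad\text{for all }\theta\in\Theta
\]
if and only if $d\in\im\Phi$ and
\[
d^\top\theta^{\lse}c+|c|_Q\sqrt{d^\top R^\dagger d}\leq\gamma\,|z-z^\star|_P^2 .
\]
\end{corollary}

\begin{proof}
The left-hand side of the first inequality is $c^\top\theta^\top d$, where $c\neq0$. The proof of Theorem~\ref{thm:main} works for an arbitrary vector $b\in\R^k$, and taking $b=d$ gives the claim.
\end{proof}

\section{Conclusions}

We have derived the closed-form worst-case bound of cautious optimization from a completed square and two applications of the Cauchy--Schwarz inequality. The first bounds the cost of every compatible parameter, and the second verifies that an explicit worst-case parameter is compatible. Neither is affected by rank deficiency of the data or degeneracy of the noise bound.

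A direction for future work is the online setting of~\cite[Sec.~5]{EC}, where the compatible parameters form an intersection of several sets of the form~\eqref{eq:N}. The maximizer for one batch of data may then be ruled out by another, so the present argument only provides an upper bound.

\end{document}
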